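# Uniform Rates for Kernel Sums in Null Recurrent Time Series: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Kanaya, Li and Tjøstheim (2013) state weak and strong uniform rates, over expanding intervals, for kernel sums with a β-null recurrent regressor and independent errors. This paper shows that both statements are false as printed, and gives a short proof of a corrected version. The proof recovers both rates under their assumptions plus a bound on the expected number of visits to a kernel window before regeneration. That bound is automatic on bounded intervals. For every unbounded sequence of intervals, their assumptions alone are insufficient for the weak rate. For their random walk and threshold examples, with a bounded innovation density, the weak rate is proved on the whole line without the added bound.

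*JEL subject classifications*: C13, C14, C22.

*Keywords*: β-null recurrence, kernel estimation, occupation time, regeneration, uniform convergence.

## 1 Introduction

Uniform rates for kernel regression rest on bounds for the sum

$$S_n(x)=\sum_{t=0}^nL\Big(\frac{X_t-x}{h}\Big)e_t .$$

Hansen (2008) obtained such bounds for stationary mixing data, and Karlsen and Tjøstheim (2001) developed the pointwise theory for null recurrent Markov chains. Gao, Kanaya, Li and Tjøstheim (2013), henceforth GKLT, state uniform rates for these chains over intervals of length about $n^{1-\beta}$. Their Theorem 3.1 gives a rate in probability and their Theorem 3.2 an almost sure one. All comments below concern the 2013 working paper; I have not compared it with the 2015 journal version.

The closest other work, and the simplest earlier argument I know, is Wang and Chan (2014). Their Theorem 2.1 reduces the problem, for martingale difference errors, to an occupation bound for the regressor. Their Theorem 2.3 derives that bound from the uniform block moment estimate in GKLT's Lemma B.1. For partial sums of linear processes, including random walks, Chan and Wang (2014) and Duffy (2015, 2016) obtain uniform results by other methods.

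**This paper does not prove GKLT's main theorem as printed, because it is false.** Theorem 3.2 below gives a chain that meets all of its assumptions and violates its conclusion by a power of $n$. The error lies in GKLT's Lemma B.2, which asserts that the expected number of visits to $[x-1,x+1]$ before regeneration is bounded uniformly in $x$ and in the starting point.

Theorem 3.1 below keeps this expected number of visits as an explicit term. Under a condition much weaker than the assertion of that lemma, it gives both GKLT rates on their full range, for all their bandwidths, and with fewer moments. The proof consists of two short lemmas:

1. With the regressors held fixed, summation by parts reduces every $S_n(x)$ to at most $(n+1)^2$ unweighted sums of errors.
2. Khas'minskii's argument turns a first moment bound on visits into an exponential bound.

The errors are never split into regeneration blocks, no block is truncated, and the edge blocks need no separate argument. One almost sure estimate gives both the weak and the strong rate.

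Section 2 fixes notation, Section 3 states the results, Section 4 treats regression, and Section 5 concludes. Appendix A lists the Markov chain facts used, and Appendix B contains the proofs.

## 2 Some basic results for Markov chains

Throughout, $\{X_t\}$ is a Harris recurrent chain on $\mathbb R$ with $\mathsf P(y,\cdot)\ge s(y)\nu(\cdot)$. Here $\nu$ is a probability measure and $s:\mathbb R\to[0,1]$ is positive on a set of positive irreducibility measure. A *small* set is a set of positive irreducibility measure on which $\mathsf P^m(y,\cdot)$, for some fixed $m$, dominates a fixed nonzero measure.

In the split chain of Nummelin (1984), time $t$ is marked with probability $s(X_t)$, and after a marked time the chain restarts from $\nu$. Write $\tau=\tau_0<\tau_1<\cdots$ for the marked times. Block $0$ consists of the times $[0,\tau_0]$, and block $k\ge1$ of the times $(\tau_{k-1},\tau_k]$. Let $N(n)=\max\{k:\tau_k\le n\}$, with $N(n)=0$ if $\tau_0>n$. For a Borel set $\mathbb A$, put

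$$V_n(\mathbb A)=\sum_{t=0}^n1_{\mathbb A}(X_t),\qquad \pi_s(\mathbb A)=\mathsf E_\nu V_\tau(\mathbb A),\qquad g(\mathbb A)=\sup_y\mathsf E_yV_\tau(\mathbb A).$$

The measure $\pi_s$ is invariant. A set that is rarely entered but slowly left can have small $\pi_s(\mathbb A)$ and very large $g(\mathbb A)$.

**Definition 2.1.** For $0<\beta<1$, the chain is *β-null recurrent* if, for some slowly varying $L_s$,

$$\Pr\nolimits_\nu(\tau\ge n)\sim\frac1{\Gamma(1-\beta)a_n},\qquad a_n=n^\beta L_s(n). \tag{2.1}$$

This is equivalent to GKLT's definition, by Theorem 3.1 of Karlsen and Tjøstheim (2001).

**Example 2.1.** Let

$$X_t=X_{t-1}+b(X_{t-1})+v_t, \tag{2.2}$$

where $b$ is bounded, measurable and zero outside a compact set $\mathbb C$. The $v_t$ are i.i.d. and independent of $X_0$, with mean zero and variance $\sigma_v^2\in(0,\infty)$. GKLT's two examples are the random walk, $b=0$, and the threshold autoregression, $b(x)=(\alpha_1-1)x1_{\mathbb C}(x)$.

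## 3 Main results

**Assumption 1.** (i) The chain is β-null recurrent, and $\pi_s$ has a density $p_s\le\bar p<\infty$.

(ii) The $e_t$ are independent of each other and of the chain, with $\mathsf Ee_t=0$ and $\sup_t\mathsf E|e_t|^q<\infty$ for some $q>2$.

**Assumption 2.** (i) The kernel $L$ has bounded variation and vanishes outside $[-1,1]$.

(ii) $h=h_n\to0$, and $1/h=O(n^{\beta-\varepsilon})$ for some $\varepsilon$ with $2/q<\varepsilon<\beta$.

Any compact support reduces to $[-1,1]$ by rescaling $L$ and $h$. For a positive sequence $\mathcal T_n$, write

$$\Phi_n(x)=\frac{S_n(x)}{N(n)h},\qquad r_n=\sqrt{\frac{\log n}{a_nh}},\qquad I_x=[x-h,x+h],\qquad g_n=\sup_{|x|\le\mathcal T_n}g(I_x).$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $\mathcal T_n$ grow at most polynomially. Then*

$$\sup_{|x|\le\mathcal T_n}|\Phi_n(x)|=O\bigg(\sqrt{\frac{\log n}{N(n)h}}+\frac{\sqrt{g_n}\,\log n}{N(n)h}\bigg)\quad a.s. \tag{3.1}$$

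*If in addition*

$$g_n=O(a_nh/\log n), \tag{G}$$

*then*

$$\sup_{|x|\le\mathcal T_n}|\Phi_n(x)|=O_P(r_n) \tag{3.2}$$

*and, for every $\varepsilon_0>0$,*

$$\sup_{|x|\le\mathcal T_n}|\Phi_n(x)|=o\Big(\frac1{\sqrt{n^{\beta-\varepsilon_0}h}}\Big)\quad a.s. \tag{3.3}$$

*Condition (G) holds if $\mathcal T_n$ is bounded and every interval $[x-1,x+1]$ is small.*

**Remark 3.1.** (i) GKLT claim (3.2) and (3.3), without (G), for $\mathcal T_n=n^{1-\beta}\mathcal L_*(n)$ with $\mathcal L_*$ slowly varying. Besides Assumption 1, they require the following.

- The density $p_s$ is uniformly continuous, and every $[x-1,x+1]$ is small.
- Each transition density $p(z,\cdot)$ is at least a fixed positive constant on a set whose Lebesgue measure is bounded away from zero.
- The kernel is compactly supported and Lipschitz. Their (B.31) uses the Lipschitz bound on the whole line, so $L$ has bounded variation.

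For (3.2) they take $1/h<n^{\beta-\varepsilon_0}$ and an even $q>4/\varepsilon_0-1$. For (3.3) they take $1/h<n^{\beta\delta-\varepsilon_0}$, with $0<\delta<1$, and an even $q>(6-2\varepsilon_0)/(\beta(1-\delta))-1$. Put $\varepsilon=\varepsilon_0$ in the first case and $\varepsilon=\beta(1-\delta)+\varepsilon_0$ in the second. In both, $q>4/\varepsilon-1>2/\varepsilon$, so Assumption 2(ii) holds.

(ii) Thus (G) is the only added hypothesis. GKLT's Lemma B.2 would give $g_n=O(1)$, whereas (G) allows polynomial growth. Theorem 3.1 therefore covers every case in which that lemma is true.

The next theorem shows that (G) cannot be dropped.

**Theorem 3.2.** *Fix $0<\varepsilon<\beta<1$. Let $h=2n^{\varepsilon-\beta}$, let $L(u)=(1-|u|)_+$, and let the $e_t$ be i.i.d. standard normal and independent of the chain.*

*(i) There is a β-null recurrent chain with $p_s\equiv1$, satisfying all of GKLT's assumptions, such that for every $\mathcal T_n=n^{1-\beta}\mathcal L_*(n)$ and every $\gamma<(1-\beta)/2$,*

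$$\frac1{n^\gamma r_n}\sup_{|x|\le\mathcal T_n}|\Phi_n(x)|\to\infty\quad\text{in probability.}$$

*(ii) For every unbounded sequence $\mathcal T_n$, there is a β-null recurrent chain with $p_s\equiv1$, satisfying all of GKLT's assumptions, for which (3.2) fails.*

**Remark 3.2.** (i) Part (i) contradicts GKLT's Theorem 3.1 with $\varepsilon_0=\varepsilon$. It contradicts their Theorem 3.2 with $\varepsilon_0<\min(\varepsilon,1-\beta)$ and $\delta$ near one. If $\varepsilon<1-\beta$, the supremum itself diverges. The same chain violates the occupation bound (2.19) in Theorem 2.3 of Wang and Chan (2014). Their Theorem 2.1 is unaffected.

(ii) By Theorems 3.1 and 3.2(ii), GKLT's assumptions guarantee (3.2) *exactly* when $\mathcal T_n$ is bounded.

(iii) The proof of GKLT's Lemma B.2 breaks at their (B.18). Once the event $\{\tau>l\}$ is discarded there, the remaining sum is the probability that a certain regeneration time is finite. This equals one, so it cannot decay geometrically.

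GKLT's two examples do obey the weak rate, at least when the innovation density is bounded.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold for a chain of the form (2.2), where $v_t$ has a bounded density. Then $\sup_{x\in\mathbb R}|\Phi_n(x)|=O_P(r_n)$.*

**Remark 3.3.** For random walks, results of this kind are already in Chan and Wang (2014) and Duffy (2015, 2016). The direct proof given here also covers the threshold model. It is not needed for Theorem 3.1.

## 4 Application in regression estimation

The counterexample puts too many observations in some windows. This harms $\Phi_n$. It also makes the supremum of the density estimator

$$\hat p_n(x)=\frac{D_n(x)}{N(n)h},\qquad D_n(x)=\sum_{t=0}^nL\Big(\frac{X_t-x}h\Big),$$

diverge, contrary to GKLT's Theorem 4.1. The Nadaraya–Watson estimator is protected, because it divides by the local count. For $Y_t=m(X_t)+e_t$, it is

$$\hat m_n(x)=\frac1{D_n(x)}\sum_{t=0}^nL\Big(\frac{X_t-x}h\Big)Y_t .$$

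**Theorem 4.1.** *Let Assumptions 1 and 2 hold, with $L$ nonnegative and unimodal and $m$ Lipschitz. For each fixed $\delta>0$,*

$$\sup_{x:\ \hat p_n(x)\ge\delta}|\hat m_n(x)-m(x)|=O_P(r_n+h).$$

**Remark 4.1.** Condition (G) is not needed here. The use of a sample-dependent domain follows Duffy (2015).

## 5 Conclusions

A bounded invariant density controls the mean number of visits per block, but not the length of a stay in a rarely visited region. Uniform rates on expanding intervals need control of both. With (G) supplying the second, the weak and strong rates follow from two elementary exponential bounds.

## Appendix A: Useful results in Markov theory

Two standard facts are quoted. Neither involves uniformity in $x$.

First, the blocks are finite and independent, and each block $k\ge1$ is distributed as $(X_0,\dots,X_\tau)$ started from $\nu$ (Nummelin, 1984, Section 4.4).

Second, under (2.1), $N(n)/a_n$ converges in law to a strictly positive Mittag-Leffler variable, and $\log N(n)/\log n\to\beta$ almost surely (Karlsen and Tjøstheim, 2001, Theorem 3.2 and Lemma 3.4). Hence

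$$N(n)/a_n=O_P(1),\qquad a_n/N(n)=O_P(1),\qquad N(n)=n^{\beta+o(1)}\ \ a.s. \tag{A.1}$$

The next fact is also classical, and its proof is short.

**Lemma A.1.** *If $\mathbb A$ is small, then $g(\mathbb A)<\infty$.*

**Proof.** By irreducibility, the chain started from the minorizing measure of $\mathbb A$ has a marked time with positive probability. So there are an integer $l$ and $\theta>0$ with $\Pr_z(\tau<l)\ge\theta$ for all $z\in\mathbb A$. By the Markov property, for every $y$,

$$\theta\sum_{t\ge0}\Pr\nolimits_y(t\le\tau,\ X_t\in\mathbb A)\le\sum_{t\ge0}\Pr\nolimits_y(t\le\tau<t+l)\le l.\qquad\blacksquare$$

## Appendix B: Proofs of main results

Separating the errors from the occupation counts follows Wang and Chan (2014), whose Theorem 2.1 also yields the moment condition $q>2/\varepsilon$. Summation by parts against a kernel of bounded variation goes back to Nadaraya (1965); see also Mack and Silverman (1982). The moment argument in Lemma B.2 is that of Khas'minskii (1959).

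**Lemma B.1.** *Let Assumptions 1(ii) and 2(i) hold, and let $c>2/q$. There is a constant $C$ such that almost surely, for all large $n$ and all $x\in\mathbb R$,*

$$|S_n(x)|\le C\sqrt{(V_n(I_x)+n^c)\log n}.$$

**Proof.** By independence, the $X_t$ may be treated as constants. Call $R=\{t\le n:X_t\in J\}$ a *run* if $J$ is an interval. A nonempty run is determined by its smallest and largest $X_t$, so there are at most $(n+1)^2$ of them.

Put $\sigma^2=\sup_t\mathsf Ee_t^2$ and, for a run $R$, put $\kappa=\sqrt{(|R|+n^c)/\log n}$. The inequality $\exp(u1\{|u|\le1\})\le1+u+u^2$ holds for every real $u$. Therefore

$$\mathsf E\exp\Big(\pm\frac1\kappa\sum_{t\in R}e_t1\{|e_t|\le\kappa\}\Big)\le\Big(1+\frac{\sigma^2}{\kappa^2}\Big)^{|R|}\le n^{\sigma^2}.$$

So the truncated sum exceeds $(\sigma^2+4)\kappa\log n$ in absolute value with probability at most $2n^{-4}$. These probabilities are summable over all runs and all $n$.

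For $1/q<\theta<c/2$ we have $\sum_t\Pr(|e_t|>t^\theta)<\infty$, so $\max_{t\le n}|e_t|=O(n^\theta)$ almost surely. The truncation is thus eventually inactive in every run. By the Borel–Cantelli lemma, almost surely for all large $n$,

$$\Big|\sum_{t\in R}e_t\Big|\le(\sigma^2+4)\sqrt{(|R|+n^c)\log n}\quad\text{for every run }R. \tag{B.1}$$

Let $y_1<\dots<y_k$ be the distinct values of $X_0,\dots,X_n$ in $I_x$. With $L_i=L((y_i-x)/h)$ and $L_{k+1}=0$,

$$S_n(x)=\sum_{i=1}^k(L_i-L_{i+1})\sum_{t\le n:\ y_1\le X_t\le y_i}e_t .$$

Each inner sum is over a run of size at most $V_n(I_x)$, and $\sum_i|L_i-L_{i+1}|$ is at most the total variation of $L$. Now apply (B.1). ∎

**Lemma B.2.** *Let $p_s\le\bar p$, and let $\mathcal T_n/h$ grow at most polynomially. Then*

$$\sup_{|x|\le\mathcal T_n}V_n(I_x)=O\big(N(n)h+g_n\log n\big)\quad a.s.$$

**Proof.** Clearly $g_n\ge1$, and only those $n$ with $g_n<\infty$ matter. Fix $|x|\le\mathcal T_n$, and put $\xi_t=1\{t\le\tau,\ X_t\in I_x\}$ and $Z=\sum_t\xi_t$. Then

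$$Z^k\le k!\sum_{t_1\le\dots\le t_k}\xi_{t_1}\cdots\xi_{t_k}.$$

Given $X_0,\dots,X_t$ and the marks before time $t$, the sum $\sum_{u\ge t}\xi_u$ has mean at most $g_n$. Summing out $t_k,\dots,t_2$ in turn gives $\mathsf EZ^k\le k!\,g_n^{k-1}\mathsf EZ$, for any initial law. Hence

$$\mathsf E\exp\Big(\frac Z{2g_n}\Big)\le1+\frac{\mathsf EZ}{g_n}.$$

Let $Z_k$ count the visits to $I_x$ in block $k$. The $Z_k$ are independent, with $\mathsf EZ_0\le g_n$ and $\mathsf EZ_k=\pi_s(I_x)\le2\bar ph$ for $k\ge1$. Markov's inequality gives

$$\Pr\big(Z_0+\dots+Z_m>4\bar pmh+2Ag_n\log n\big)\le2n^{-A}.$$

Apply this to all $m\le n+1$ and all $x$ in a polynomial-size grid of $[-\mathcal T_n,\mathcal T_n]$ that contains both endpoints and has mesh at most $h$. For large $A$, the total probability is summable in $n$. Every $I_x$ with $|x|\le\mathcal T_n$ is covered by two grid windows. Since $V_n(I_x)\le Z_0+\dots+Z_{N(n)+1}$, the Borel–Cantelli lemma finishes the proof. ∎

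**Proof of Theorem 3.1.** Choose $c\in(2/q,\varepsilon)$. By (A.1), almost surely $n^c\le N(n)h$ for all large $n$. Inserting Lemma B.2 into Lemma B.1 and dividing by $N(n)h$ gives (3.1).

Under (G), the right side of (3.1) is

$$O\Big(r_n\Big[\sqrt{a_n/N(n)}+a_n/N(n)\Big]\Big).$$

By (A.1), the bracket is $O_P(1)$, and it is $n^{o(1)}$ almost surely. This gives (3.2) and (3.3).

Finally, if $\mathcal T_n$ is bounded, finitely many intervals $[x-1,x+1]$ cover all the windows. If these are small, Lemma A.1 and the subadditivity of $g$ give $g_n=O(1)$, which implies (G). ∎

**Proof of Theorem 3.2.** The chain is a variant of the trap model of Bouchaud (1992); see Ben Arous and Černý (2006).

*Step 1: the chain.* Put $\alpha=1/(1-\beta)$ and $w_k=w_1k^{-\alpha}$, with $w_1\in(0,1)$ chosen so that $\sum_{k\ge1}w_k=1$. Let $B_1,B_2,\dots$ be an enumeration of the cells $[j,j+1)$, $j\in\mathbb Z$, to be fixed in Step 3. Set $s=w_k$ on $B_k$ and $\nu(dy)=s(y)\,dy$. Let $X_0\sim\nu$, and take the transition density

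$$p(z,y)=(1-w_k)1_{B_k}(y)+w_ks(y),\qquad z\in B_k .$$

A block selects $B_k$ with probability $w_k$ and then has a geometric length with mean $1/w_k$. Given its cell and length, its points are i.i.d. uniform on the cell. GKLT's assumptions are checked as follows.

- The chain is Harris recurrent, since the blocks begin with independent draws from $\nu$, which is equivalent to Lebesgue measure.
- On $B_k$ we have $p_s=w_k\cdot w_k^{-1}=1$.
- Every $[x-1,x+1]$ is small, since $s$ is bounded away from zero on it.
- For $z,y\in B_k$ we have $p(z,y)\ge1-w_k+w_k^2\ge3/4$, and $B_k$ has measure one.

It remains to check (2.1). With $k(u)=\lceil un^{1-\beta}\rceil$,

$$n^\beta\Pr\nolimits_\nu(\tau\ge n)=n^\beta\sum_kw_k(1-w_k)^n=\int_0^\infty nw_{k(u)}(1-w_{k(u)})^n\,du .$$

The integrand is at most $\min(1,u^{-\alpha})$ and tends to $w_1u^{-\alpha}\exp(-w_1u^{-\alpha})$. By dominated convergence, (2.1) holds with $L_s$ constant.

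*Step 2: one long block forces a large sum.* Let $\ell_n\ge n^\beta$ be integers. Call a block *long* if it has more than $\ell_n$ points and its cell lies in $[-\mathcal T_n,\mathcal T_n]$. Let $\theta_n$ be the probability of this. Suppose that $n^\beta\theta_n\to\infty$ along some sequence of $n$, and take limits along that sequence.

Choose integers $m_n=o(n^\beta)$ with $m_n\theta_n\to\infty$. With probability tending to one, one of the blocks $1,\dots,m_n$ is long and, by (A.1), $N(n)\ge m_n$. The first long block is then complete by time $n$.

The first $\ell_n$ points of the first long block are i.i.d. uniform on its cell. Place $J=\lfloor1/(2h)\rfloor$ windows $I_{x_1},\dots,I_{x_J}$ with disjoint interiors in the closure of that cell. By the binomial Chernoff bound, the middle half of every window receives at least $\ell_nh/2$ of these points, with probability at least $1-Je^{-\ell_nh/8}\to1$. So, with probability tending to one,

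$$\sum_{t=0}^nL^2\Big(\frac{X_t-x_j}h\Big)\ge\frac{\ell_nh}8,\qquad j=1,\dots,J. \tag{B.2}$$

Given the split chain, the $S_n(x_j)$ are independent centred normal variables whose variances are the sums in (B.2). Also $\Pr(|e_0|\le\sqrt{\log J})^J\to0$ and $\log J\sim(\beta-\varepsilon)\log n$. Hence, for a constant $c_1>0$, with probability tending to one,

$$\frac1{r_n}\sup_{|x|\le\mathcal T_n}|\Phi_n(x)|\ge c_1\sqrt{\frac{\ell_n}{a_n}}\cdot\frac{a_n}{N(n)}. \tag{B.3}$$

The last factor is bounded away from zero in probability, by (A.1).

*Step 3: placing the cells.* If $\ell_n=\lfloor K^\alpha\rfloor$ and $K<k\le2K$, then

$$w_k(1-w_k)^{\ell_n}\ge w_{2K}(1-\ell_nw_K)\ge w_1(1-w_1)(2K)^{-\alpha}. \tag{B.4}$$

For (i), list the cells as $[0,1),[-1,0),[1,2),\dots$, so that $B_k\subset[-k,k]$. Take $\rho\in(\beta,1)$ with $(\rho-\beta)/2>\gamma$, and $K=\lceil n^{\rho(1-\beta)}\rceil$. Then $\ell_n\sim n^\rho$, and $2K\le\mathcal T_n$ for large $n$. By (B.4), $\theta_n$ is at least of order $K^{1-\alpha}\sim n^{-\rho\beta}$. So Step 2 applies, and (B.3) proves (i).

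For (ii), write $K_j=\lceil(jn_j^\beta)^{1/\alpha}\rceil$, and choose $n_1<n_2<\cdots$ so that

$$\mathcal T_{n_j}\ge j^3,\qquad K_j\ge j^2,\qquad K_{j+1}>2K_j .$$

Assign the labels $K_j+1,\dots,K_j+j^2$, for $j=1,2,\dots$ in turn, to the cells $[0,1),[1,2),\dots$. Assign the infinitely many remaining labels to the negative cells. The $j$th group lies in $[0,j^3]$. Taking $K=K_j$ in (B.4) shows that $n_j^\beta\theta_{n_j}$ is at least of order $j$, while $\ell_{n_j}\sim jn_j^\beta$. The right side of (B.3) therefore diverges in probability along $n_j$. ∎

**Proof of Theorem 3.3.** By Lemma B.1 with $c\in(2/q,\varepsilon)$ and by (A.1), it suffices to show that

$$\sup_xV_n(I_x)=O_P(a_nh). \tag{B.5}$$

The method is a discrete form of the classical bound on local times by Tanaka's formula and chaining; compare Barlow and Yor (1982).

Write $\mathsf E_{t-1}$ for expectation given $X_0,\dots,X_{t-1}$. If $d_t$ are martingale differences with $\lambda|d_t|\le1$, then $\exp(\pm\lambda\sum d_t-\lambda^2\sum\mathsf E_{t-1}d_t^2)$ is a supermartingale. So, as in Freedman (1975),

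$$\Pr\Big(\Big|\sum_{t=1}^nd_t\Big|>\lambda\sum_{t=1}^n\mathsf E_{t-1}d_t^2+\frac u\lambda\Big)\le2e^{-u}. \tag{B.6}$$

Rescale $X_t$ and $h$ so that $\mathsf E|v_1|=3$. Then $\psi(z)=\mathsf E|z+v_1|-|z|$ is nonnegative by Jensen's inequality, and $\psi(z)\ge3-2|z|\ge1$ on $[-1,1]$. Put $\tilde X_t=X_{t-1}+b(X_{t-1})$ and

$$H(k)=\sum_{t=1}^n\big(|X_t-k|-|\tilde X_t-k|-\psi(\tilde X_t-k)\big).$$

The summands are martingale differences with variance at most $\sigma_v^2$. Below, $C$ denotes constants that do not depend on $n$ or $A$.

*Step 1: the range.* For deterministic sets $\mathbb A_n$, summing over blocks and using (A.1) and Markov's inequality gives $V_n(\mathbb A_n)=O_P(1+a_n\pi_s(\mathbb A_n))$. In particular $V_n(\mathbb C)=O_P(a_n)$. Kolmogorov's inequality then gives $\max_{t\le n}|X_t|=O_P(\sqrt n+a_n)$. Applying the first bound to an interval of that order gives $n=O(a_n(\sqrt n+a_n))$, and so $\sqrt n=O(a_n)$.

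For $A\ge1$, let $Q$ be the power of two in $[Aa_n,2Aa_n)$. Let $\Omega_n$ be the event that $V_n(\mathbb C)$, $|H(0)|$ and all $|X_t|,|\tilde X_t|$ with $t\le n$ are less than $Q$. Then $\liminf_n\Pr(\Omega_n)\to1$ as $A\to\infty$.

*Step 2: unit intervals.* Let $U=\max_{k\in\mathbb Z}\#\{1\le t\le n:\tilde X_t\in[k,k+1)\}$. Telescoping gives

$$\sum_{t=1}^n\psi(\tilde X_t-k)\le|X_n-X_0|+\|b\|_\infty V_n(\mathbb C)+|H(k)|.$$

Hence, on $\Omega_n$,

$$U\le CQ+\max_{k\in\mathbb Z,\,|k|\le Q}|H(k)-H(0)|. \tag{B.7}$$

For integers $k$ and $D\ge1$, let $F(z)=|z-k-D|-|z-k|$. The summands of $H(k+D)-H(k)$ are $F(X_t)-\mathsf E_{t-1}F(X_t)$, which are bounded by $2D$. The difference $F(z+v)-F(z)$ is at most $2\min(D,|v|)$ in absolute value, and it vanishes for $z$ outside an interval of length $D+|v|$. With $f$ the density of $v_t$, the conditional variances therefore sum to at most

$$\int4\min(D,|v|)^2\,(D+|v|+2)\,U\,f(v)\,dv\le16\sigma_v^2DU .$$

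For $0\le l\le\log_2Q$, consider the $2^{l+1}$ pairs of consecutive multiples of $D=2^{-l}Q$ in $[-Q,Q]$. Apply (B.6) to each, with $u=A+l$ and $\lambda=1/(128\sigma_v^2\sqrt{DQ})$. This is allowed because $\sigma_v^2\ge9$. Outside an event of probability at most $\sum_l2^{l+2}e^{-A-l}\le Ce^{-A}$, all these pairs satisfy

$$|H(k+D)-H(k)|\le2^{-l/2}\big(U/8+C(A+l)Q\big).$$

By binary expansion, each integer in $[-Q,Q]$ is reached from $0$ using at most one pair for each $l$. Since $\sum_l2^{-l/2}<4$, (B.7) gives $U\le U/2+CAQ$, and so $U\le CAQ$.

*Step 3: intervals of length $h$.* Let $M$ be the maximum of $V_n(J)$ over the cells $J=[jh,(j+1)h)$, $j\in\mathbb Z$. Choose $v_*$ with $\Pr(|v_1|>v_*)\le1/8$, and split

$$\Lambda(J)=\sum_{t=1}^n\mathsf E_{t-1}1_J(X_t)=\sum_{t=1}^n\int1_J(\tilde X_t+v)f(v)\,dv$$

into three parts.

- The times with $X_{t-1}\in\mathbb C$ contribute at most $\|f\|_\infty hV_n(\mathbb C)$.
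- The region $|v|\le v_*$ contributes at most $ChU$, since only the $\tilde X_t$ within $v_*$ of $J$ matter.
- In the remainder, $\tilde X_t=X_{t-1}$ and $|v|>v_*$. Since $V_n(J-v)\le2M$, this part is at most $M/4$.

Apply (B.6), with $\lambda=1$ and $u=3\log n$, to the $O(n^2)$ cells that meet $[-Q,Q]$. With probability tending to one, all of them satisfy $V_n(J)\le1+2\Lambda(J)+3\log n$. Together with Step 2, on $\Omega_n$ this gives

$$M\le M/2+CAQh+1+3\log n .$$

The exceptional probability is arbitrarily small for large $A$ and $n$, so $M=O_P(a_nh)$. Each $I_x$ meets at most three cells, which proves (B.5). ∎

**Proof of Theorem 4.1.** Put $\bar L=\sup L$ and take $c\in(2/q,\varepsilon)$. By unimodality, $R_u=\{t\le n:L((X_t-x)/h)>u\}$ is a run for every $u>0$. Moreover,

$$S_n(x)=\int_0^{\bar L}\sum_{t\in R_u}e_t\,du,\qquad D_n(x)=\int_0^{\bar L}|R_u|\,du .$$

By (B.1) and the Cauchy–Schwarz inequality, almost surely for all large $n$ and all $x$,

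$$|S_n(x)|\le C\sqrt{(D_n(x)+n^c)\log n}.$$

Where $\hat p_n(x)\ge\delta$, we have $D_n(x)\ge\delta N(n)h\ge n^c$ for large $n$. Since $m$ is Lipschitz, it follows that

$$|\hat m_n(x)-m(x)|\le\frac{|S_n(x)|}{D_n(x)}+Ch\le C\sqrt{\frac{\log n}{\delta N(n)h}}+Ch .$$

The result now follows from (A.1). ∎
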